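\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sN}{\mathsf{N}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{{\bf Minimax rates for testing the quantile spectral density of a strongly mixing time series}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask how small a departure from a conjectured quantile spectral density can be detected, in $L_2$ distance, from $T$ observations of a stationary time series. We assume only that the strong mixing coefficients are bounded by $Kr^{-s}$, with $K$ and $s>1$ known. We construct a test which, for any conjectured density, detects departures of order
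\[
\rho_T=\max\big\{T^{-2s/(4s+1)},\,T^{-(2s-1)/(2s+2)}\big\}.
\]
No test improves on this order when the conjectured density is that of an iid series with a continuous marginal or, for large enough $K$, of an invertible Gaussian ARMA series. The rate has no logarithmic factor and changes form at $s=(3+\sqrt{13})/4$. For the iid null we also construct alternatives, at any distance $o(T^{-(2s-1)/(4s-1)})$, against which the quadratic test of Lee and Subba Rao has asymptotically no power beyond its size, whichever of their lag windows and bandwidths is used. Their test therefore misses the optimal rate by a power of $T$ for every $s>3/2$. The rate $\rho_T$ is also optimal for comparing two jointly mixing series and for testing pairwise time reversibility, when the distance is weighted by a continuous distribution.
\end{abstract}

\section{Introduction}

A time series model can be checked by comparing a nonparametric spectral estimator with the spectrum that the model implies (see Hong (1996) and, for nulls with unknown higher order dependence, Shao (2011)). For nonlinear models it is natural to use the spectrum of the indicators $I(X_t\le x)$, which describes the distributions of all the pairs $(X_0,X_r)$. Spectra of this type are studied in Hong (2000), Hagemann (2011), Dette et al.\ (2015) and Kley et al.\ (2016). They are used for model assessment in Birr et al.\ (2019) and for testing reversibility in Goto et al.\ (2022).

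Lee and Subba Rao (2011) call this spectrum the quantile spectral density. They base a goodness of fit test on the $L_2$ distance between a lag window estimator and its conjectured value, and adapt it to the comparison of two series and to reversibility. An unusual feature of their work is that the observed stationary series is only required to be strongly mixing at the rate $r^{-s}$, with $s>2$. They examine power against fixed alternatives. This leaves open how small a discrepancy can be detected under such an assumption, and whether their statistic detects it.

For the ordinary spectral density, optimal testing is well understood when the alternatives are described by their smoothness. We refer to Ingster (1993) and Ermakov (1994) for Gaussian series and to Nadin et al.\ (2026) for the two sample problem over H\"older classes. Guay et al.\ (2013) give rate optimal tests for weak white noise. For H\"older smoothness $\sigma$ the optimal rate is $T^{-2\sigma/(4\sigma+1)}$, and quadratic statistics attain it. Mixing at the rate $r^{-s}$ gives $L_2$ smoothness $\sigma=s-1/2$ and no more, which suggests the rate $T^{-(2s-1)/(4s-1)}$. We are not aware of an earlier minimax result for testing a spectral density, ordinary or quantile, over a class defined by mixing alone.

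In this paper we show that the suggested rate is a barrier for the quadratic statistic, but that for $s>3/2$ it is not the limit of what can be detected. In Section \ref{sec:motivate} we describe a series with rare bursts which explains the gap. In Sections \ref{sec:est} and \ref{sec:test} we define a test which, at long lags, discards the products of moderate local Fourier transforms. Section \ref{sec:sampling} contains its rate, a matching lower bound for all tests at iid and Gaussian ARMA nulls, and the lower bound for quadratic tests. In Section \ref{sec:more} we treat the two sample and reversibility problems. All proofs are in the Appendix.

Several ingredients are borrowed. The trapezoidal lag window is that of Politis and Romano (1995). Splitting the sample to estimate a squared norm is a familiar device (see Bickel and Ritov (1988)). The Gaussian half of the lower bound adapts Ingster's method of random signs. Lepski and Spokoiny (1999) showed that thresholding can improve on quadratic tests, and we compare their result with ours in Remark \ref{rem:besov}. The main new step is Lemma \ref{lem:shift}. It shows, without any Gaussian approximation, that thresholded Fourier transforms remain nearly uncorrelated across frequencies.

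\section{The thresholded estimator and the test statistic}

Let $\{X_t\}$ be strictly stationary with marginal distribution function $F$. Its quantile covariances and quantile spectral density are
\[
C_r(x,y)=\cov\big(I(X_0\le x),I(X_r\le y)\big),\qquad
G(x,y;\omega)=\frac1{2\pi}\sum_r C_r(x,y)e^{ir\omega}.
\]
We fix a probability measure $\mu$ on $\mathbb R$. Lee and Subba Rao take $\mu=F_0$, the conjectured marginal. We write $\|\cdot\|_\mu$ for the $L_2$ norm in which each of the variables $x,y,\ldots$ is integrated against $\mu$. When the frequencies are also integrated, against $d\omega/2\pi$, we write $\|\cdot\|$. For a conjectured density $G_0$ with covariances $C_{0,r}$,
\[
\|G-G_0\|^2=\frac1{4\pi^2}\sum_r\|C_r-C_{0,r}\|_\mu^2 .
\]
The null hypothesis $G=G_0$ is composite, as it only concerns pairs of observations.

Let $\widehat C_r(x,y)=T^{-1}\sum_{t=1}^{T-r}(I(X_t\le x)-\widehat F_T(x))(I(X_{t+r}\le y)-\widehat F_T(y))$, where $\widehat F_T$ is the empirical distribution function. By a \emph{quadratic test} we mean one that rejects for large values of
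\begin{equation}\label{eq:Q}
\cQ_T=\sum_{r=0}^M w_r\|\widehat C_r-C_{0,r}\|_\mu^2,
\end{equation}
where the weights $w_r\ge0$ are nonrandom and may depend on $T$. Up to a constant factor, the statistic of Lee and Subba Rao with lag window $\lambda$ has $w_0=|\lambda(0)|^2$ and $w_r=|\lambda(r/M)|^2+|\lambda(-r/M)|^2$, where $M\to\infty$ and $M/T\to0$.

\subsection{Motivation}\label{sec:motivate}

\begin{defin}[The burst series]\label{def:burst}
Let $L$ be even and $0<p\le1/2$. Let $\xi_t,\zeta_t$ be uniform on $(0,1)$ and $\eta_t$ be Bernoulli$(p/L)$, all independent. If $\eta_j=0$ for all $j\in(t-L,t]$, put $X_t=\xi_t$. Otherwise let $j$ be the last time in $(t-L,t]$ with $\eta_j=1$, say that $t$ belongs to burst $j$, and put
\[
X_t=\zeta_j\quad\text{if }t-j<L/2,\qquad X_t=\zeta_j+\tfrac13\ (\mathrm{mod}\ 1)\quad\text{if }t-j\ge L/2 .
\]
\end{defin}

The discussion in this subsection is informal. With $p$ of order $L^{-s}$, the burst series mixes at the rate $r^{-s}$. About $L$ of its quantile covariances have size $p$, so its distance from an iid series is of order $L^{1/2-s}$. A sum of $L$ squared sample covariances fluctuates by $\sqrt L/T$. Hence a quadratic test loses sight of the bursts at the distance $T^{-(2s-1)/(4s-1)}$.

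Now consider the normalised Fourier transforms of two blocks of length $L$ which lie a distance $L$ apart. If both are clipped at height $\tau$, their covariance is $O(\tau^2L^{-s})$ at every frequency, for every series with this mixing rate. Thus the extra factor $L^{1/2}$ in the example comes from blocks with unusually large transforms. The sampling noise, on the other hand, comes mainly from ordinary blocks. At long lags we may therefore replace the covariance of the clipped transforms by zero, and estimate only what is left.

\subsection{Estimating the quantile spectral density}\label{sec:est}

For $s>1$ define
\[
\rho_T=\max\big\{T^{-2s/(4s+1)},\,T^{-(2s-1)/(2s+2)}\big\},\qquad
L_0=\rho_T^{-1/s},\qquad L_1=\rho_T^{-2/(2s-1)} .
\]
The first term of the maximum is the larger when $s>(3+\sqrt{13})/4\approx1.65$. Choose $\gamma$ with
\begin{equation}\label{eq:gamma}
1<\gamma<s,\qquad \gamma(\gamma-1)>\min\{1,\,2s(2s-3)\}.
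\end{equation}
Any $\gamma$ close enough to $s$ will do, because $s(s-1)>1$ for $s\ge5/3$ and $s(s-1)>2s(2s-3)$ for $s<5/3$. The block lengths are $\cL=\{1,2,4,\ldots\}\cap[1,L_1]$. The thresholds are
\[
\tau_L=0\quad(L<L_0),\qquad \tau_L=(L/L_0)^{\gamma/2}\quad(L\ge L_0).
\]

The estimator uses $X_1,\ldots,X_{T'}$, where $T'=\lfloor T/3\rfloor$. For $L\in\cL$ let $n=n_L=\lfloor T'/(3L)\rfloor$, which is at least $3$ for large $T$. For $0\le j<3n$ put
\[
J_{L,j}(x;\omega)=\frac1{\sqrt L}\sum_{t=1}^L\big(I(X_{jL+t}\le x)-\widehat F_{T'}(x)\big)e^{-it\omega}.
\]
We view $J_{L,j}(\omega)$ as an element of the complex Hilbert space $H=L_2(\mu)$. Let $Y_{L,j}(\omega)$ be its projection onto the closed ball of radius $\tau_L$ about zero, and let $B_{L,j}=J_{L,j}-Y_{L,j}$ be the excess. Let $B_L^-$ and $B_L^+$ be the averages of $B_{L,j}$ over $0\le j<n$ and over $2n\le j<3n$. Writing $(a\otimes b)(x,y)=a(x)b(y)$, we define
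\[
U_{L,k}=\frac1n\sum_{j=n}^{2n-1}\big(J_{L,j}\otimes\overline{J_{L,j+k}}-Y_{L,j}\otimes\overline{Y_{L,j+k}}\big)+B_L^-\otimes\overline{B_L^+}.
\]
The last term compensates for the mean of the clipped transforms. With $a_{\pm2}=1$ and $a_{\pm3}=1/2$, our estimator $\widetilde G$ is given by
\begin{equation}\label{eq:est}
2\pi\widetilde G(\omega)=\sum_{|k|\le1}\frac{e^{ik\omega}}{n_1}\sum_{j=n_1}^{2n_1-1}J_{1,j}(\omega)\otimes\overline{J_{1,j+k}(\omega)}
+\sum_{L\in\cL}\ \sum_{|k|=2,3}a_ke^{ikL\omega}U_{L,k}(\omega).
\end{equation}

\subsection{The test statistic}\label{sec:test}

Let $\widetilde G_1$ and $\widetilde G_2$ be the estimator (\ref{eq:est}) computed from the first $T'$ and from the last $T'$ observations. The test statistic is
\begin{equation}\label{eq:D}
\mathcal D_T=\big(\Re\langle\widetilde G_1-G_0,\widetilde G_2-G_0\rangle\big)_+^{1/2},
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the inner product belonging to $\|\cdot\|$.

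\section{Sampling properties and lower bounds}\label{sec:sampling}

We use the mixing assumption of Lee and Subba Rao, with $s>2$ relaxed to $s>1$.

\begin{assumption}\label{assum:A}
The series $\{X_t\}$ is strictly stationary, and for given $K>0$ and $s>1$,
\[
\alpha(r):=\sup_{A\in\sigma(X_t,\,t\le0),\ B\in\sigma(X_t,\,t\ge r)}|P(A\cap B)-P(A)P(B)|\le Kr^{-s}\qquad(r\ge1).
\]
We denote the class of such laws by $\cA(K,s)$.
\end{assumption}

\subsection{Behaviour of the test statistic under the null and the alternative}

The first theorem shows that $\mathcal D_T$ estimates the distance from the null with error $O_p(\rho_T)$, uniformly over the class.

\begin{theorem}\label{thm:upper}
Let $K>0$, $s>1$ and $\varepsilon>0$. There are constants $A$ and $T_0$, depending only on $K,s,\gamma$ and $\varepsilon$, such that for all $T\ge T_0$, all $\mu$ and all $G_0$ with $\|G_0\|<\infty$,
\[
\sup_{P\in\cA(K,s)}P\Big(\big|\mathcal D_T-\|G-G_0\|\big|>A\rho_T\Big)\le\varepsilon .
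\]
\end{theorem}

We reject when $\mathcal D_T>A\rho_T$. Within $\cA(K,s)$, this test has size at most $\varepsilon$ over the whole composite null, and power at least $1-\varepsilon$ whenever $\|G-G_0\|>2A\rho_T$.

\subsection{A lower bound for all tests}

The order $\rho_T$ cannot be reduced, even if the size only has to be controlled at one series.

\begin{theorem}\label{thm:lower}
Let $s>1$. Suppose that either
\begin{itemize}
\item[(i)] $P_0$ is the law of an iid series with a continuous marginal, and $K>0$; or
\item[(ii)] $P_0$ is the law of a stationary Gaussian ARMA series with a strictly positive spectral density, and $K$ exceeds a constant depending on $P_0$ and $s$.
\end{itemize}
Let $F_0$ and $G_0$ be the marginal and the quantile spectral density of $P_0$, and let $\mu=F_0$. For every $\varepsilon>0$ there is a $c>0$ such that, for all large $T$ and every test $\phi=\phi(X_1,\ldots,X_T)\in[0,1]$, some $P\in\cA(K,s)$ with marginal $F_0$ satisfies
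\[
\|G-G_0\|\ge\|\Im G\|\ge c\rho_T\qquad\text{and}\qquad \Ex_P\phi\le\Ex_{P_0}\phi+\varepsilon .
\]
\end{theorem}

The two terms in $\rho_T$ have different origins. The first comes from weak dependence which is present throughout the sample. The second comes from bursts so rare that the sample is unlikely to contain one.

\subsection{A lower bound for quadratic tests}

In the next theorem one sequence of burst series defeats every choice of weights and critical values.

\begin{theorem}\label{thm:quad}
Let $K>0$ and $s>1$, and let $P_0,F_0,G_0,\mu$ be as in Theorem \ref{thm:lower}(i). Let $d_T=o(T^{-(2s-1)/(4s-1)})$. There are laws $P_T\in\cA(K,s)$ with marginal $F_0$, and with $\|G-G_0\|\ge d_T$ for large $T$, which have the following property. For every sequence of statistics (\ref{eq:Q}) with
\[
M=o(T),\qquad W:=\Big(\sum_{r=1}^Mw_r^2\Big)^{1/2}>0,\qquad w_0=O(W),
\]
we have
\[
\sup_{q\in\mathbb R}\big|P_T(\cQ_T>q)-P_0(\cQ_T>q)\big|\to0 .
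\]
\end{theorem}

A nonzero lag window which is continuous on $[-1,1]$ gives $W$ of order $\sqrt M$ as $M\to\infty$, so the theorem covers the statistic of Lee and Subba Rao. For $s>3/2$, the rate $\rho_T$ is smaller than $T^{-(2s-1)/(4s-1)}$ by a power of $T$. For instance, at $s=3$ the exponents are $6/13$ and $5/11$. At distances between the two rates there are alternatives which $\mathcal D_T$ detects with probability tending to one, and against which the power of $\cQ_T$ is asymptotically no more than its size.

\begin{remark}\label{rem:besov}
The following comparison is not used in the proofs. The covariance inequality (\ref{eq:DP}) below bounds the part of $G$ carried by lags of order $L$ by $O(L^{-s})$ in $L_1(d\omega)$. For signals with this Besov regularity in Gaussian white noise, Lepski and Spokoiny (1999) threshold the empirical coefficients and obtain the optimal rate, which corresponds to $T^{-2\sigma/(4\sigma+1)}$ with $\sigma=s-1/4$. Theorem \ref{thm:quad} corresponds to $\sigma=s-1/2$. For $s\ge(3+\sqrt{13})/4$, Theorem \ref{thm:upper} corresponds to $\sigma=s$. Our thresholds act on each block before averaging over time, so they use information about the series which the regularity of $G$ does not contain.
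\end{remark}

\begin{remark}
The statistic $\mathcal D_T$ depends on $s$, and its critical value also depends on $K$. We do not derive its limiting distribution or study adaptation to these constants. Nor do we claim that $\cQ_T$ attains the rate in Theorem \ref{thm:quad}.
\end{remark}

\section{Testing for equality of two series and for reversibility}\label{sec:more}

Suppose that we observe a bivariate series $\{(X_t,X_t')\}$ whose components have quantile spectral densities $G$ and $G'$. To test $G=G'$, we replace $\widetilde G_l-G_0$ in (\ref{eq:D}) by $\widetilde G_l-\widetilde G_l'$, for $l=1,2$. The relevant distance is $D=\|G-G'\|$.

A univariate series is pairwise reversible if $(X_0,X_r)$ and $(X_0,X_{-r})$ have the same law for all $r$, that is, if $\Im G=0$. To test this, we replace $\widetilde G_l-G_0$ by $(\widetilde G_l(\omega)-\widetilde G_l(-\omega))/2$. Here the distance is $D=\|\Im G\|$.

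\begin{theorem}\label{thm:more}
Let $K>0$, $s>1$ and $\varepsilon>0$. Consider either problem over the class of bivariate, respectively univariate, series which satisfy Assumption \ref{assum:A}.
\begin{itemize}
\item[(i)] There is a constant $A$ such that, for large $T$, the modified statistic satisfies $P(|\mathcal D_T-D|>A\rho_T)\le\varepsilon$ throughout the class.
\item[(ii)] Suppose that $\mu$ has no atoms. There is a $c>0$ such that, for large $T$ and every test, the largest type I error over $\{D=0\}$ and the largest type II error over $\{D\ge c\rho_T\}$ sum to at least $1-\varepsilon$.
\end{itemize}
\end{theorem}

Part (i) does not require the two series to be independent.

\appendix
\section{Proofs}

We write $a\lesssim b$ for $a\le Cb$. Up to the end of Section \ref{app:upper}, $C$ depends only on $K,s,\gamma$. We write $\rho=\rho_T$ and take $T$ large. The definitions give
\begin{equation}\label{eq:facts}
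L_0\le T^2\rho^4,\qquad L_1^2\le L_1^{s+1}\le T,\qquad \rho^2=L_1^{1-2s},\qquad T^{-1/2}\log^2T\lesssim\rho .
\end{equation}

Let $Z_t(x)=I(X_t\le x)-F(x)$. Until the last step of Lemma \ref{lem:decomp}, the transforms $J,Y,B$ are formed with $F$ in place of $\widehat F_{T'}$. We drop the index $L$ when it is fixed. Since $\|Z_t\|_\mu\le1$, the triangle inequality and Parseval's identity give the deterministic bounds
\begin{equation}\label{eq:det}
\sup_\omega\|J_j(\omega)\|_\mu\le\sqrt L,\qquad \|J_j\|\le1 .
\end{equation}

We use the following inequality of Dehling and Philipp (1982, Lemma 2.2). Let $\xi,\zeta$ take values in a separable Hilbert space, with $\|\xi\|\le a$ and $\|\zeta\|\le b$. If they are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then
\begin{equation}\label{eq:DP}
|\Ex\langle\xi,\zeta\rangle-\langle\Ex\xi,\Ex\zeta\rangle|\le C\alpha ab ,
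\end{equation}
where $C$ is universal. The complex case follows from the real one.

For a square integrable random element $\xi$ of a complex $L_2$ space, define
\[
\sN(\xi)=\|\Ex(\xi\otimes\bar\xi)\|^{1/2}.
\]
In this tensor product all variables, including the frequency, are duplicated. The number $\sN(\xi)$ is the Schatten $4$-norm of the operator $h\mapsto\langle h,\xi\rangle$, which takes values in $L_2(P)$. Hence $\sN$ is a norm, and
\begin{equation}\label{eq:N}
\|\Ex(\xi\otimes\bar\zeta)\|\le\sN(\xi)\sN(\zeta),\qquad
\Ex|\langle h,\xi\rangle|^2\le\|h\|^2\sN(\xi)^2,\qquad
\sN(\xi)^2\le\Ex\|\xi\|^2 .
\end{equation}
Moreover, $\sN(\xi)$ does not increase if we centre $\xi$, multiply it by the indicator of an event, or apply a linear contraction to it. Each of these composes the operator with a contraction.

\begin{lemma}\label{lem:tensor}
Let $\Phi_1(v)$ and $\Phi_2(v)$ be random functions on a probability space with measure $\nu$, taking values in separable Hilbert spaces. Suppose that they are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, that $\sup_v\|\Phi_1(v)\|\le a$, and that $\int\|\Phi_2\|^2d\nu\le b^2$. Then
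\[
\Big(\int\|\Ex(\Phi_1\otimes\Phi_2)-\Ex\Phi_1\otimes\Ex\Phi_2\|^2d\nu\Big)^{1/2}\lesssim\alpha ab .
\]
\end{lemma}
PROOF. Take a nonrandom tensor valued $\varphi$ with $\int\|\varphi\|^2d\nu=1$. Then $\int\langle\Phi_1\otimes\Phi_2,\varphi\rangle d\nu$ is the $L_2(\nu)$ inner product of $\Phi_2$ with the function obtained by contracting $\varphi(v)$ against $\Phi_1(v)$. That function has $L_2(\nu)$ norm at most $a$. Apply (\ref{eq:DP}) and take the supremum over $\varphi$. \hfill$\Box$

\begin{lemma}\label{lem:moment}
Under Assumption \ref{assum:A}, $\Ex\|\sum_{t=1}^mZ_te^{-it\omega}\|_\mu^{2\gamma}\lesssim m^\gamma$ for all $m$ and $\omega$. Consequently $\Ex\|J_j(\omega)\|_\mu^2\lesssim1$, and
\begin{equation}\label{eq:eps}
\epsilon_L:=\sup_\omega\Ex\|B_{L,j}(\omega)\|_\mu^2\lesssim\min\{1,(L/L_0)^{-\gamma(\gamma-1)}\}.
\end{equation}
\end{lemma}
PROOF. By Jensen's inequality in $x$, it is enough to consider the real variables $y_t=Z_t(x)\cos t\omega$, and likewise with the sine. Dedecker and Doukhan (2003, Proposition 4) show that centred variables, which need not be stationary, satisfy
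\[
\Big(\Ex\Big|\sum_{t=1}^my_t\Big|^{2\gamma}\Big)^{1/\gamma}\le4\gamma\sum_{t=1}^m\max_{t\le l\le m}\Big(\Ex\Big|y_t\sum_{u=t}^l\Ex(y_u|y_1,\ldots,y_t)\Big|^\gamma\Big)^{1/\gamma}.
\]
Put $\beta_k=|\Ex(y_{t+k}|y_1,\ldots,y_t)|$. Then $\beta_k\le1$, and $\Ex\beta_k\lesssim\alpha(k)$ for $k\ge1$. Since $\beta_0+\cdots+\beta_k\le k+1$, telescoping gives $(\sum_k\beta_k)^\gamma\le\gamma\sum_k(k+1)^{\gamma-1}\beta_k$. The right side has bounded expectation because $\gamma<s$. This proves the first claim. For (\ref{eq:eps}), note that $\|B\|_\mu=(\|J\|_\mu-\tau_L)_+$. Its square is at most $\|J\|_\mu^2$, and at most $\tau_L^{2-2\gamma}\|J\|_\mu^{2\gamma}$ when $\tau_L>0$. \hfill$\Box$

\vspace{3mm}
Call a map $\Psi:H\to H$ \emph{admissible} if it is $1$-Lipschitz and $\Psi(e^{i\theta}a)=e^{i\theta}\Psi(a)$ for all real $\theta$. Then $\Psi(0)=0$, so $\Psi(J_j)$ inherits (\ref{eq:det}) and the second moment bound of Lemma \ref{lem:moment}. Projection onto a closed convex set, and the identity minus this projection, are both $1$-Lipschitz. Thus $J_j$, $Y_j$ and $B_j$ are admissible images of $J_j$. Distances between frequencies are measured on the circle.

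\begin{lemma}\label{lem:shift}
Suppose that Assumption \ref{assum:A} holds and $\Psi$ is admissible. Let $f(\omega)=\Psi(J_{L,0}(\omega))$ and $\epsilon_f=\sup_\omega\Ex\|f(\omega)\|_\mu^2$. Then
\[
\big\|\Ex\big(f(\omega)\otimes\overline{f(\omega')}\big)\big\|_\mu^2\lesssim\frac{\epsilon_f}{1+L|\omega-\omega'|},\qquad
\|\Ex f(\omega)\|_\mu^2\lesssim\frac1{1+L|\omega|}.
\]
\end{lemma}
PROOF. For an integer $h\ge1$, let $J^h$ be the transform of the shifted block $Z_{h+1},\ldots,Z_{h+L}$. Then
\[
J^h(\omega)=e^{ih\omega}\Big(J_0(\omega)+\frac1{\sqrt L}\sum_{t=L+1}^{L+h}Z_te^{-it\omega}-\frac1{\sqrt L}\sum_{t=1}^{h}Z_te^{-it\omega}\Big).
\]
By admissibility and Lemma \ref{lem:moment}, $f^h=\Psi(J^h)$ satisfies
\[
\Ex\|f^h(\omega)-e^{ih\omega}f(\omega)\|_\mu^2\lesssim h/L .
\]
By stationarity, $f^h$ has the same law as $f$. Let $\Sigma=\Ex(f(\omega)\otimes\overline{f(\omega')})$. Computing $\Sigma$ with $f^h$ in place of $f$, and using the Cauchy--Schwarz inequality, we obtain
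\[
|1-e^{ih(\omega-\omega')}|\,\|\Sigma\|_\mu\lesssim(\epsilon_fh/L)^{1/2}.
\]
For $\omega\ne\omega'$ take $h=\lfloor\pi/|\omega-\omega'|\rfloor$. Then $h|\omega-\omega'|\in[\pi/2,\pi]$, so the first factor is at least $\sqrt2$. This gives $\|\Sigma\|_\mu^2\lesssim\epsilon_f/(L|\omega-\omega'|)$. Also $\|\Sigma\|_\mu^2\le\epsilon_f^2\lesssim\epsilon_f$, and the first claim follows. The second follows in the same way from $|1-e^{ih\omega}|\,\|\Ex f(\omega)\|_\mu\lesssim(h/L)^{1/2}$. \hfill$\Box$

\begin{lemma}\label{lem:prod}
Suppose that Assumption \ref{assum:A} holds. Let $f_j=\Psi(J_j)$ and $g_j=\Psi'(J_j)$, with $\Psi,\Psi'$ admissible, and let $|k|\in\{2,3\}$. Put $V_j(\omega)=f_j(\omega)\otimes\overline{g_{j+k}(\omega)}$, and let $\xi$ be the average of $n$ consecutive terms $V_j-\Ex V_j$. Then
\[
\sN(\xi)^2\lesssim\frac1n\Big(\Big(\frac{\epsilon_f\epsilon_g}{L}\Big)^{1/2}+L^{1-s}\Big),\qquad \Ex\|\xi\|^2\lesssim\frac1n .
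\]
\end{lemma}
PROOF. Up to the order of its factors, $V_0(\omega)\otimes\overline{V_0(\omega')}$ equals $\Phi_1\otimes\Phi_2$, where
\[
\Phi_1=f_0(\omega)\otimes\overline{f_0(\omega')},\qquad \Phi_2=\overline{g_k(\omega)}\otimes g_k(\omega').
\]
The blocks $0$ and $k$ are at least $L$ apart. By (\ref{eq:det}), Lemma \ref{lem:tensor} applies with $v=(\omega,\omega')$, $a=L$ and $b=1$. Together with Lemma \ref{lem:shift}, it gives
\[
\sN(V_0)^2\lesssim\Big(\iint\frac{\epsilon_f\epsilon_g\,d\omega\,d\omega'}{(1+L|\omega-\omega'|)^2}\Big)^{1/2}+L\alpha(L)
\lesssim\Big(\frac{\epsilon_f\epsilon_g}{L}\Big)^{1/2}+L^{1-s}.
\]
Next, $\|V_0\|^2$ is the inner product of the scalar functions $\|f_0(\omega)\|_\mu^2$ and $\|g_k(\omega)\|_\mu^2$. Each has $L_2$ norm at most $\sqrt L$, so (\ref{eq:DP}) gives $\Ex\|V_0\|^2\lesssim1+L\alpha(L)\lesssim1$.

Write $V_j^c=V_j-\Ex V_j$. For $|j|\le4$ we use
\[
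\|\Ex(V_0^c\otimes\overline{V_j^c})\|\le\sN(V_0)^2,\qquad |\Ex\langle V_0^c,V_j^c\rangle|\le\Ex\|V_0\|^2 .
\]
For $|j|\ge5$, the observations entering $V_0$ and $V_j$ are separated by at least $(|j|-4)L$, and $\|V_j\|\le\sqrt L$. Both left sides are then $\lesssim L\alpha((|j|-4)L)$, by (\ref{eq:DP}) and by Lemma \ref{lem:tensor} with $\nu$ a point mass. These bounds sum to $O(L^{1-s})$ because $s>1$. Expanding $\Ex(\xi\otimes\bar\xi)$ and $\Ex\|\xi\|^2$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We split the estimation error into a part which is small in the norm $\sN$ and a part which is small in the ordinary norm.

\begin{lemma}\label{lem:decomp}
Under Assumption \ref{assum:A}, $\widetilde G-G=\xi+R$, where $\xi$ and $R$ are functions of $X_1,\ldots,X_{T'}$ and
\[
\sN(\xi)\lesssim\rho,\qquad \Ex\|\xi\|^2\lesssim L_1/T,\qquad \Ex\|R\|\lesssim\rho .
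\]
\end{lemma}
PROOF. Let $2\pi\xi$ be the right side of (\ref{eq:est}), formed with $F$, with the terms $B_L^-\otimes\overline{B_L^+}$ omitted and with its expectation subtracted. Let $R=\widetilde G-G-\xi$. Note that $n_L$ is of order $T/L$.

\emph{Step 1: the term $\xi$.} The first sum in (\ref{eq:est}) consists of three averages of bounded variables with summable mixing coefficients. After centring, its mean squared norm is $O(1/T)$. For the remaining terms we write
\[
J_j\otimes\overline{J_{j+k}}-Y_j\otimes\overline{Y_{j+k}}=B_j\otimes\overline{J_{j+k}}+Y_j\otimes\overline{B_{j+k}}
\]
and apply Lemma \ref{lem:prod}. The triangle inequality gives $\Ex\|\xi\|^2\lesssim L_1/T$ and
\begin{equation}\label{eq:sum}
\sN(\xi)\lesssim T^{-1/2}\sum_{L\in\cL}\big((\epsilon_LL)^{1/4}+L^{1-s/2}\big).
\end{equation}
The terms $L^{1-s/2}$ contribute $O(T^{-1/2}\log T)$ if $s\ge2$. If $s<2$, they contribute a constant times $T^{-1/2}L_1^{1-s/2}\le L_1^{1/2-s}$. By (\ref{eq:facts}), both are $O(\rho)$.

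It remains to show that $\sum_L(\epsilon_LL)^{1/4}\lesssim(T^2\rho^4)^{1/4}$. The scales $L<L_0$ contribute $O(L_0^{1/4})$, which suffices by (\ref{eq:facts}). For $L\ge L_0$, (\ref{eq:eps}) gives
\[
\epsilon_LL\lesssim L_0(L/L_0)^{1-\gamma(\gamma-1)} .
\]
If $\gamma(\gamma-1)>1$, these scales also contribute $O(L_0^{1/4})$. Otherwise the last bound is at most its value at $L_1$. Since $L_0=L_1^{1-1/(2s)}$, this value is $L_1^{1-\gamma(\gamma-1)/(2s)}$. By (\ref{eq:gamma}), the exponent is strictly smaller than $4-2s$. There are $O(\log L_1)$ scales, and $T^2\rho^4\ge L_1^{4-2s}$ by (\ref{eq:facts}). Hence $\sN(\xi)\lesssim\rho$ in both cases.

\emph{Step 2: the bias.} Let $\Lambda(v)=(1-|v|)_+$. Counting the pairs at each lag gives
\[
e^{ikL\omega}\,\Ex\big(J_{L,j}\otimes\overline{J_{L,j+k}}\big)=\sum_r\Lambda(r/L-k)C_re^{ir\omega}.
\]
The trapezoid $\ell(v)=\sum_{|k|\le1}\Lambda(v-k)$ satisfies $\ell(v/2)-\ell(v)=\sum_{|k|=2,3}a_k\Lambda(v-k)$. Hence the expectations of the products $J\otimes\bar J$ in (\ref{eq:est}) telescope to $\sum_r\ell(r/L_*)C_re^{ir\omega}$, where $L_*=2\max\cL>L_1$. We have $0\le\ell\le1$, $\ell=1$ on $[-1,1]$, and $|C_r|\le\alpha(|r|)$. So this sum differs from $2\pi G$ by $O(L_1^{1/2-s})=O(\rho)$ in norm.

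Let $m_L=\Ex B_{L,j}=-\Ex Y_{L,j}$. By Lemma \ref{lem:tensor},
\[
\|\Ex(Y_j\otimes\overline{Y_{j+k}})-m_L\otimes\overline{m_L}\|\lesssim\tau_L^2L^{-s}.
\]
Because $\gamma<s$, the sum of these errors over $\cL$ is $O(L_0^{-s})=O(\rho)$. To complete the bound on $R$, we compare $B_L^-\otimes\overline{B_L^+}$ with $m_L\otimes\overline{m_L}$, and then restore $\widehat F_{T'}$.

\emph{Step 3: the mean correction.} Put $u^\pm=B_L^\pm-m_L$. For each $\omega$, Lemma \ref{lem:moment} and (\ref{eq:DP}) give
\[
\Ex\|u^\pm(\omega)\|_\mu^2\lesssim\frac1n\Big(1+\sum_{j\ge1}L\alpha(jL)\Big)\lesssim\frac LT .
\]
By Lemma \ref{lem:shift}, $\|m_L\|^2\lesssim L^{-1}\log T$. Thus $m_L(\omega)\otimes\overline{u^+(\omega)}$ and $u^-(\omega)\otimes\overline{m_L(\omega)}$ have mean squared norm $O(T^{-1}\log T)$.

The scalar functions $\|u^\pm(\omega)\|_\mu^2$ have $L_2$ norm at most $4\sqrt L$, and depend on observations which are $nL$ apart. By (\ref{eq:DP}), the mean squared norm of $u^-(\omega)\otimes\overline{u^+(\omega)}$ is $O(L^2T^{-2}+LT^{-s})$. Therefore, by (\ref{eq:facts}),
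\[
\sum_{L\in\cL}\Ex\big\|B_L^-\otimes\overline{B_L^+}-m_L\otimes\overline{m_L}\big\|\lesssim\frac{\log^{3/2}T}{\sqrt T}+\frac{L_1}T+(L_1T^{-s})^{1/2}\lesssim\rho .
\]

\emph{Step 4: the empirical distribution function.} Let $\Delta=\|\widehat F_{T'}-F\|_\mu$, so that $\Ex\Delta^2\lesssim1/T$. Let $d_L(\omega)=L^{-1/2}|\sum_{t=1}^Le^{-it\omega}|$, so that $\|d_L\|=1$ and $d_L\le\sqrt L$. Replacing $F$ by $\widehat F_{T'}$ moves each of $J_j(\omega)$, $Y_j(\omega)$ and $B_L^\pm(\omega)$ by at most $\Delta d_L(\omega)$. A product $f\otimes\bar g$ in (\ref{eq:est}) therefore moves by at most
\[
\Delta d_L(\omega)\big(\|f(\omega)\|_\mu+\|g(\omega)\|_\mu\big)+\Delta^2d_L(\omega)^2 .
\]
By the Cauchy--Schwarz inequality and Lemma \ref{lem:moment}, the expected $L_2$ norm of this function is $O(T^{-1/2}+\sqrt L/T)=O(T^{-1/2})$. The total over all scales is $O(T^{-1/2}\log T)=O(\rho)$. \hfill$\Box$

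\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:upper}} Write $\widetilde G_l-G=\xi_l+R_l$ for $l=1,2$, as in Lemma \ref{lem:decomp}. For $b\ge1$ let
\[
E_l=\{\|\xi_l\|^2\le b^2L_1/T,\ \|R_l\|\le b\rho\},\qquad e_l=(\widetilde G_l-G)I(E_l).
\]
Then $P(E_l^c)\lesssim1/b$, $\sN(e_l)\lesssim b\rho$ and $\|e_l\|^2\lesssim b^2(L_1/T+\rho^2)$. Since $|\langle e_1,e_2\rangle|^2=\langle e_1\otimes\bar e_1,e_2\otimes\bar e_2\rangle$, inequality (\ref{eq:DP}) gives
\[
\Ex|\langle e_1,e_2\rangle|^2\lesssim\sN(e_1)^2\sN(e_2)^2+\alpha(T')b^4(L_1/T+\rho^2)^2\lesssim b^4\rho^4 .
\]
Here we used $\alpha(T')\lesssim1/T$, $(L_1/T)^2\le1/T$ and $T^{-2}\le\rho^4$.

Let $D=\|G-G_0\|$. By (\ref{eq:N}), $\Ex|\langle G-G_0,e_l\rangle|^2\lesssim b^2\rho^2D^2$. Choose $b$ large, expand the inner product in (\ref{eq:D}) on $E_1\cap E_2$, and apply Chebyshev's inequality. For a constant $A'$ we obtain
\[
|\mathcal D_T^2-D^2|\le A'(\rho D+\rho^2)
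\]
with probability at least $1-\varepsilon$. On this event $|\mathcal D_T-D|\le2A'\rho$ if $D\ge\rho$, and $|\mathcal D_T-D|\le\sqrt{2A'}\rho$ if $D<\rho$. \hfill$\Box$

\subsection{Proof of Theorems \ref{thm:lower} and \ref{thm:more}}

We construct alternatives with uniform marginals, and take $\mu$ to be uniform on $(0,1)$. Applying $F_0^{-1}$ transfers them to any continuous $F_0=\mu$. This preserves all distances and does not increase the mixing coefficients. We shall use
\[
\|\Im G\|^2=\frac1{16\pi^2}\sum_r\|C_r-C_{-r}\|_\mu^2,\qquad C_{-r}(x,y)=C_r(y,x).
\]

\begin{lemma}\label{lem:burst}
The burst series has uniform marginals. It satisfies $\alpha(r)\le p$ for $r\ge1$, $\alpha(r)=0$ for $r\ge L$, and $\|\Im G\|\ge cp\sqrt L$ for a universal $c>0$. The sample $(X_1,\ldots,X_T)$ differs from $(\xi_1,\ldots,\xi_T)$ with probability at most $(T+L)p/L$.
\end{lemma}
PROOF. Given $\{\eta_t\}$, each $X_t$ is uniform. It depends only on the variables indexed by $(t-L,t]$, so $\alpha(r)=0$ for $r\ge L$. Setting $\eta_j=0$ for all $j\le0$ makes $\{X_t,t\ge1\}$ independent of the past, and changes it with probability at most $p$. Hence $\alpha(r)\le p$. The last claim of the lemma is a union bound.

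For $r\ge1$, let $q_r$ be the probability that $0$ and $r$ belong to the same burst $j$, with $-j<L/2\le r-j$. In every other configuration of $\{\eta_t\}$, the variables $X_0$ and $X_r$ are equal or independent. Therefore
\begin{equation}\label{eq:burstC}
C_r-C_{-r}=q_r\Gamma_1,\qquad \Gamma_1(x,y)=P(\zeta\le x,\zeta'\le y)-P(\zeta\le y,\zeta'\le x),
\end{equation}
where $\zeta$ is uniform and $\zeta'=\zeta+1/3$ (mod $1$). The kernel $\Gamma_1$ is continuous and $\Gamma_1(1/3,2/3)=1/3$. For $r\le L/2$ there are $r$ possible values of $j$, so $q_r\ge r(p/L)(1-p/L)^L\ge rp/(2L)$. Summing $q_r^2$ gives the bound on $\|\Im G\|$. \hfill$\Box$

\begin{lemma}\label{lem:gauss}
There are universal constants $c,\delta_0>0$ with the following property. Let $3\le L=2m+1\le T$ and $0<\delta\le\delta_0$. There are stationary laws $P_\eta$, $\eta\in\{-1,1\}^m$, with uniform marginals, such that $\alpha(r)\le\delta$ for $r\ge1$, $\alpha(r)=0$ for $r\ge L$, and $\|\Im G\|\ge c\delta$. For samples of size $T$, the $\chi^2$ divergence of their uniform mixture from the iid law is at most $\exp(2T^2\delta^4/L)-1$.
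\end{lemma}
PROOF. For $\eta\in\mathbb R^m$ put $\eta_0=0$ and $\eta_{-j}=-\eta_j$, and define
\[
b_r=\frac1L\sum_{|j|\le m}\eta_j\sin(2\pi jr/L),\qquad c_r=\delta(1-|r|/L)_+\,b_r .
\]
The discrete Parseval identity gives $\sum_{r=1}^{L-1}b_r^2=2|\eta|^2/L$, where $|\eta|^2=\sum_{j=1}^m\eta_j^2$. Pairing the lags $r$ and $r-L$, we get
\begin{equation}\label{eq:cnorm}
\delta^2|\eta|^2/L\le\sum_rc_r^2\le2\delta^2|\eta|^2/L .
\end{equation}
Now let the $\eta_j$ be signs, and let $\mathcal F_L(\omega)=\sum_r(1-|r|/L)_+e^{ir\omega}\ge0$ be the Fej\'er kernel. Then
\[
\Big|\sum_rc_re^{ir\omega}\Big|=\frac\delta L\Big|\sum_{|j|\le m}\eta_j\mathcal F_L(\omega-2\pi j/L)\Big|\le\frac\delta L\sum_{|j|\le m}\mathcal F_L(\omega-2\pi j/L)=\delta .
\]
Take $\delta_0\le1/2$. There is then a stationary Gaussian series $\{(\xi_t,\zeta_t)\}$ whose components are standard white noises, with $\cov(\xi_0,\zeta_r)=c_r$. Its covariance matrices have the form $I+A_\eta$, where $A_\eta$ has operator norm at most $\delta$. Let $\Phi$ be the standard normal distribution function, and let $P_\eta$ be the law of
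\[
X_t=\tfrac12\big(I(\xi_t>0)+\Phi(\zeta_t)\big).
\]
Each $X_t$ is uniform because $c_0=0$.

\emph{Mixing.} A linear combination of the Gaussian past and one of the future have correlation at most $\delta/(1-\delta)\le2\delta$. For Gaussian families, the maximal correlation equals the maximal linear correlation (Kolmogorov and Rozanov (1960)). The strong mixing coefficient is at most a quarter of the maximal correlation, so $\alpha(r)\le\delta$. Across a gap $r\ge L$, the past and future are independent.

\emph{Distance.} Let $u(x)=\Ex(\xi_0I(X_0\le x))$ and $v(x)=\Ex(\zeta_0I(X_0\le x))$. For $r\ne0$, the standard normal vectors $(\xi_0,\zeta_0)$ and $(\zeta_r,-\xi_r)$ have cross covariance $c_rI$. The Hermite expansion gives
\begin{equation}\label{eq:gaussC}
\sup_{x,y}|C_r(x,y)-c_r\Gamma_2(x,y)|\le c_r^2,\qquad \Gamma_2=u\otimes v-v\otimes u .
\end{equation}
The functions $u,v$ are continuous, with $v(1/2)=0$, $u(1/2)\ne0$ and $v(1/4)\ne0$. Hence $\|\Gamma_2\|_\mu>0$. Since $c_{-r}=-c_r$ and $|c_r|\le\delta$, we have $\|C_r-C_{-r}\|_\mu\ge|c_r|\,\|\Gamma_2\|_\mu$ if $\delta_0$ is small. Now (\ref{eq:cnorm}) gives $\|\Im G\|\ge c\delta$.

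\emph{Divergence.} It is enough to bound the divergence for the $2T$ Gaussian variables. Under the standard normal law, the product of the likelihood ratios for $\eta$ and $\eta'$ has expectation
\[
\det(I-A_\eta A_{\eta'})^{-1/2}\le\exp\big(\tfrac12\tr(A_\eta A_{\eta'})+T\delta^4\big).
\]
The inequality follows by expanding the logarithm and using $|\tr((A_\eta A_{\eta'})^k)|\le2T\delta^{2k}$. Furthermore,
\[
\tfrac12\tr(A_\eta A_{\eta'})=\sum_{|r|<L}(T-|r|)c_rc_r'=\eta^\top\Theta\eta' ,
\]
where $\Theta$ is positive semidefinite. By (\ref{eq:cnorm}), its operator norm is at most $2T\delta^2/L$. The average of $\exp(\eta^\top\Theta\eta')$ over the signs $\eta'$ is at most $\exp(|\Theta\eta|^2/2)\le\exp(T^2\delta^4/L)$. Since $T\delta^4\le T^2\delta^4/L$, the result follows. \hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:lower}} In both cases $G_0$ is real, so $\|G-G_0\|\ge\|\Im G\|$. Let $0<\kappa\le K/2$.

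(i) If $\rho_T=T^{-2s/(4s+1)}$, apply Lemma \ref{lem:gauss} with $L$ the least odd integer above $T^{2/(4s+1)}$ and $\delta=\kappa L^{-s}$. The divergence is at most $\exp(2\kappa^4)-1$. Otherwise apply Lemma \ref{lem:burst} with $L$ the least even integer above $T^{1/(s+1)}$ and $p=\kappa L^{-s}$. The total variation distance is then at most $2\kappa$.

In either case the alternatives lie in $\cA(K/2,s)$, and $\|\Im G\|$ is at least a constant times $\kappa\rho_T$. For small $\kappa$, the average of $\Ex_P\phi$ over the alternatives is at most $\Ex_{P_0}\phi+\varepsilon/2$. So one of them has the required properties.

(ii) In this part constants may depend on $P_0$. For small $\sigma>0$, the null series can be represented as
\[
X_t=W_t+\sigma\Phi^{-1}(U_t),
\]
where the $U_t$ are iid uniform, and $\{W_t\}$ is an independent stationary Gaussian series whose spectral density is bounded away from zero. The autocovariances of $\{W_t\}$ are $O(\theta^{|r|})$ for some $\theta<1$. Its maximal linear correlation across a gap $r$, and hence its mixing coefficient, is therefore $O(\theta^r)$. Thus $\{W_t\}$ belongs to $\cA(K/2,s)$ for large $K$.

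Replace $\{U_t\}$ by the alternatives of part (i), and denote their quantile covariances by $C_r^U$. The marginal of $X_t$ does not change, and total variation distances do not increase. Mixing coefficients are subadditive over independent series (Bradley (2005), Theorem 5.1), so the new laws lie in $\cA(K,s)$. Conditioning on $\{W_t\}$ gives, for $r\neq0$,
\[
C_r(x,y)-C_{0,r}(x,y)=\Ex\,C_r^U\Big(\Phi\Big(\frac{x-W_0}\sigma\Big),\Phi\Big(\frac{y-W_r}\sigma\Big)\Big).
\]
Let $\mathcal KC_r^U$ be the right side with $W_r$ replaced by an independent copy of $W_0$. The two bivariate normal laws are within $O(\theta^{|r|})$ in total variation. Hence, uniformly in $x$ and $y$,
\[
C_r-C_{-r}=\mathcal K(C_r^U-C_{-r}^U)+O\big(\theta^{|r|}\sup|C_r^U|\big).
\]
The map $\mathcal K$ is a change of variables followed by a Gaussian convolution. It contracts the supremum norm and is injective on bounded continuous kernels. So $\|\mathcal K\Gamma_1\|_\mu>0$ and $\|\mathcal K\Gamma_2\|_\mu>0$.

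For the burst alternative, (\ref{eq:burstC}) now gives $\|\Im G\|\ge cp\sqrt L-Cp$, which is of order $p\sqrt L$. For the family $P_\eta$, (\ref{eq:gaussC}) and (\ref{eq:cnorm}) give, for large $T$,
\[
\|\Im G\|\ge c\delta-C\Big(\sum_r\theta^{2|r|}c_r^2\Big)^{1/2}.
\]
The average of $c_r^2$ over $\eta$ is at most $2\delta^2/L$. Thus $\|\Im G\|\ge c\delta/2$ for all but a fraction $O(1/L)$ of the signs. Removing these changes the mixture by $o(1)$ in total variation, and we conclude as in (i). \hfill$\Box$

\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:more}} The bounds of Lemma \ref{lem:decomp} are preserved, up to a constant, when two estimators are subtracted. They are also preserved by the linear contraction $G(\omega)\mapsto(G(\omega)-G(-\omega))/2$, which maps a quantile spectral density to $i\Im G$. The proof of Theorem \ref{thm:upper} uses only these bounds and the mixing between the two subsamples. This gives (i).

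For reversibility, (ii) is contained in Theorem \ref{thm:lower}(i) with $F_0=\mu$. For two samples, let $\{X_t'\}$ be iid with marginal $\mu$ and independent of $\{X_t\}$. The pair has the same mixing coefficients as $\{X_t\}$. Averaging a test over $\{X_t'\}$ gives a test to which Theorem \ref{thm:lower}(i) applies. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:quad}}

We may again take $F_0$ to be uniform. Let $P_T$ be the law of the burst series, with $L$ the least even integer above $T^{2/(4s-1)}$ and $p=\kappa_TL^{-s}$. Let $\kappa_T\le\min\{K,1\}$ tend to zero slowly. By Lemma \ref{lem:burst}, $P_T\in\cA(K,s)$ and $\|G-G_0\|\ge d_T$ for large $T$. Also
\begin{equation}\label{eq:small}
Tp^2\sqrt L\to0,\qquad p\sqrt T\to0,\qquad Lp\to0 .
\end{equation}
The series $\xi=\{\xi_t\}$ in Definition \ref{def:burst} has law $P_0$, and we compare the statistic on $X$ and on $\xi$. For either series define
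\[
S_r=\sum_{t=1}^{T-r}(Z_t\otimes Z_{t+r}-C_{0,r}),\qquad \widetilde\cQ=\sum_{r=0}^Mw_r\|S_r\|_\mu^2 .
\]
Let $W_1=\sum_{r=0}^Mw_r$, so that $W\le W_1=O(\sqrt MW)$. For the iid series, $\Ex\|S_r\|_\mu^2\le T$.

\begin{lemma}\label{lem:couple}
Under the conditions of Theorem \ref{thm:quad}, both $T^2\cQ_T(X)$ and $T^2\cQ_T(\xi)$ are equal to $\widetilde\cQ(\xi)+o_p(TW)$.
\end{lemma}
PROOF. Let $\cB$ be the set of times in $[1,T]$ which belong to a burst, so that $\Ex|\cB|\le Tp$. Call each burst, and each single time outside $\cB$, a cell. The cells are intervals of length at most $L$. Given $\{\eta_t\}$, the $Z_t$ are centred and different cells are independent. This is true of both series, and the following bounds apply to both.

For $r\ge1$ write $S_r=A_r+R_r^0+R_r^1+R_r^2$. Here $A_r$ contains the pairs $(t,t+r)$ with both times outside $\cB$, and is the same for the two series. The term $R_r^0$ contains the pairs within one burst, $R_r^1$ those with exactly one time in $\cB$, and $R_r^2$ those in two different bursts.

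We have $\|R_r^0\|_\mu\le|\cB|I(r<L)$. In $R_r^1$ and $R_r^2$, the contributions of different pairs of cells are conditionally orthogonal. A pair of cells contributes at most one term to $R_r^1$ and at most $L$ terms to $R_r^2$. Two given times lie in different bursts with probability at most $p^2$. Hence $\Ex\|R_r^1\|_\mu^2\le2Tp$ and $\Ex\|R_r^2\|_\mu^2\le LTp^2$. By (\ref{eq:small}),
\[
\sum_{r\ge1}w_r\|S_r-A_r\|_\mu^2=O_p\big(T^2p^2\sqrt L\,W+TpW_1\big)=o_p(TW).
\]

We turn to the cross terms. Given $\{\eta_t\}$ and the observations in $\cB$, the sum $\sum_rw_r\langle A_r,R_r^0+R_r^2\rangle$ consists of orthogonal terms, at most $T$ for each $r$, each bounded by $w_r|\cB|$. It is therefore $O_p(\sqrt T\,W\,Tp)=o_p(TW)$.

The part of $\sum_rw_r\langle A_r,R_r^1\rangle$ with $t\in\cB$ is the sum of the terms
\[
w_r\langle Z_u,Z_t\rangle\langle Z_{u+r},Z_{t+r}\rangle,\qquad t\in\cB,\quad u,\ u+r,\ t+r\notin\cB .
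\]
Those with $u=t+r$ total at most $|\cB|W_1=o_p(TW)$. In every other term the three times outside $\cB$ are distinct. Two such terms are conditionally orthogonal unless they have the same set of three times, and each set arises from at most six terms. The conditional second moment of their sum is thus at most $6T|\cB|W^2$, so the sum is $O_p(\sqrt p\,TW)$. The part with $t+r\in\cB$ is handled symmetrically.

At lag zero, $\|S_0(X)-S_0(\xi)\|_\mu\le2|\cB|=o_p(\sqrt T)$ and $\|S_0(\xi)\|_\mu=O_p(\sqrt T)$. Since $w_0=O(W)$, we have shown that
\[
\widetilde\cQ(X)=\widetilde\cQ(\xi)+o_p(TW).
\]
In particular, $\widetilde\cQ=O_p(TW_1)$ for both series.

Finally, with $\bar Z=T^{-1}\sum_{t=1}^TZ_t$,
\[
T(\widehat C_r-C_{0,r})-S_r=(T-r)\bar Z\otimes\bar Z-\bar Z\otimes\sum_{t=r+1}^TZ_t-\sum_{t=1}^{T-r}Z_t\otimes\bar Z .
\]
By Lemma \ref{lem:moment}, $\|\bar Z\|_\mu^2=O_p(1/T)$ and each partial sum has mean squared norm $O(T)$. So the sum over $r$ of $w_r$ times the squared norm of the right side is $O_p(W_1)$. The Cauchy--Schwarz inequality gives $T^2\cQ_T-\widetilde\cQ=O_p(\sqrt T\,W_1)$. This is $o_p(TW)$ because $M=o(T)$. \hfill$\Box$

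\vspace{3mm}
It remains to show that $\widetilde\cQ(\xi)$ does not concentrate on a scale smaller than $TW$. Let $f$ be a multilinear polynomial of degree at most four in independent symmetric signs, with variance $V>0$. The influence of a sign is a quarter of the mean squared change in $f$ when that sign is flipped. If every influence is at most $\iota V$, then
\begin{equation}\label{eq:MOO}
\sup_qP\big(|f-q|\le\varepsilon\sqrt V\big)\le C(\varepsilon^{1/4}+\iota^{1/32}),
\end{equation}
where $C$ is universal. This combines the invariance principle of Mossel et al.\ (2010, Theorem 2.1) with the inequality of Carbery and Wright (2001) for Gaussian polynomials.

\begin{lemma}\label{lem:anti}
Under the conditions of Theorem \ref{thm:quad}, for every $\varepsilon>0$,
\[
\limsup_{T\to\infty}\ \sup_qP\big(|\widetilde\cQ(\xi)-q|\le\varepsilon TW\big)\le C\varepsilon^{1/4}.
\]
\end{lemma}
PROOF. Write $\xi_t=\frac12+\sigma_tv_t$, where the $\sigma_t$ are symmetric signs and the $v_t$ are uniform on $(0,\frac12)$, all independent. We condition on $v=\{v_t\}$. For almost every $x$,
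\[
Z_t(x)=\sigma_tg_t(x)+h_t(x),\qquad g_t(x)=-\tfrac12I(|x-\tfrac12|<v_t),
\]
where $h_t$ depends only on $v_t$. Thus $\widetilde\cQ(\xi)$ is a multilinear polynomial of degree at most four in the signs.

Monomials of degree four arise only from the terms $w_r\langle Z_t,Z_u\rangle\langle Z_{t+r},Z_{u+r}\rangle$ with four distinct times. As $\langle g_t,g_u\rangle=\frac12\min(v_t,v_u)\ge0$, there is no cancellation among them. When $t+r<u$, the four times determine $(t,u,r)$. The conditional variance is therefore at least
\[
V_0=\sum_{r=1}^Mw_r^2\sum_{t\ge1,\ t+r<u\le T-r}\langle g_t,g_u\rangle^2\langle g_{t+r},g_{u+r}\rangle^2 .
\]
Since $M=o(T)$, we have $\Ex V_0\ge cT^2W^2$ for large $T$. Changing one $v_t$ changes $V_0$ by $O(TW^2)$, so the Efron--Stein inequality bounds the variance of $V_0$ by $O(T^3W^4)$. Hence $V_0\ge cT^2W^2/2$ with probability tending to one.

Flipping any one sign moves each $S_r$ by at most $4$ in norm. It therefore moves $\widetilde\cQ(\xi)$ by at most $\Omega=\sum_rw_r(8\|S_r\|_\mu+16)$. All the conditional influences are bounded by $\Ex(\Omega^2|v)$, and $\Ex\Omega^2=O(TW_1^2)=o(T^2W^2)$. So (\ref{eq:MOO}) applies conditionally with $\iota=o_p(1)$. Averaging over $v$ gives the result. \hfill$\Box$

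\vspace{3mm}
{\bf PROOF of Theorem \ref{thm:quad}} Fix $\varepsilon>0$. By Lemma \ref{lem:couple}, with probability tending to one, both $T^2\cQ_T(X)$ and $T^2\cQ_T(\xi)$ lie within $\varepsilon TW$ of $\widetilde\cQ(\xi)$. On this event, exactly one of $\cQ_T(X)$ and $\cQ_T(\xi)$ can exceed $q$ only if $|\widetilde\cQ(\xi)-T^2q|\le\varepsilon TW$. By Lemma \ref{lem:anti}, the supremum in the theorem has limit superior at most $C\varepsilon^{1/4}$. Letting $\varepsilon\to0$ completes the proof. \hfill$\Box$

\end{document}
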